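# A Short Proof of the Off-policy Policy Gradient Theorem Using Compensating Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The off-policy policy gradient theorem of Imani, Graves and White expresses the gradient of the off-policy objective through emphatic weightings. Its shortest existing proofs first work out how the value function responds to a change of policy, either as a recursion for its gradient or as a performance difference identity. In this work, we give a proof without that step. Raising the weight of one action by $t$, while lowering the reward in its state by $t$ times the action's value, leaves the value function exactly as it was. The derivative in the policy therefore equals the action value times the derivative in the reward, and the latter is the emphatic weighting by definition. The proof covers every differentiable parameterization, interest function and transition-based discount allowed by the theorem. The same argument gives the theorem for deterministic policies on continuous spaces.

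## 1 Introduction

An off-policy agent improves one policy using experience generated by another. To do so by gradient ascent, it must know how much weight the update in each state should receive. In the on-policy setting, this is settled by the policy gradient theorem [Sutton et al., 2000; Marbach and Tsitsiklis, 2001] and its deterministic counterpart [Silver et al., 2014].

In the off-policy setting, Degris et al. [2012] weighted states by the behaviour distribution, which in general only approximates the gradient. Imani et al. [2018] showed that the exact weights are the emphatic weightings of Sutton et al. [2016]. Their proof, retained by Graves et al. [2023], derives and solves a second Bellman equation for the gradient of the value function. Other derivations of policy gradient theorems use likelihood ratios [Williams, 1992] or Lagrangian duality [Nachum et al., 2019; Nachum and Dai, 2020]. The most economical one we know takes a limit in a performance difference identity [Kakade and Langford, 2002; Cao, 2009]. Tomczak et al. [2019] use such an identity to treat stochastic and deterministic policies together.

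In this work, we avoid computing any change in the value function. We pair the change of policy with a change of reward that cancels it, so that the only calculation left is $tq-tq=0$. The device is borrowed from consumer theory, where offsetting a price change with an income change gives Roy's identity [Roy, 1947]. We first prove the theorem, and then identify the steps of earlier proofs that are no longer needed.

## 2 Problem Formulation

We use the setting of Imani et al. [2018]. The state set $\mathcal S$ and action set $\mathcal A$ are finite. A transition has probability $\mathrm P(s,a,s')$, expected reward $r(s,a,s')$ and discount $\gamma(s,a,s')\in[0,1]$. The target policy $\pi_\theta(s,a)=\pi(s,a;\theta)$ is differentiable in $\theta\in\mathbb R^d$. The expected discounted returns of a policy $\pi$ satisfy the Bellman equations

$$
v_\pi(s)=\sum_a\pi(s,a)\,q_\pi(s,a),\qquad
q_\pi(s,a)=\sum_{s'}\mathrm P(s,a,s')\big[r(s,a,s')+\gamma(s,a,s')\,v_\pi(s')\big].
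\tag{1}
$$

Let $d_\mu$ be the limiting state distribution of the behaviour policy $\mu$, and let $i:\mathcal S\to[0,\infty)$ be the interest function. Neither depends on $\theta$. With $\mathbf i(s)=d_\mu(s)i(s)$, the objective is

$$
J_\mu(\theta)=\sum_s\mathbf i(s)\,v_{\pi_\theta}(s).
\tag{2}
$$

For any table $x\in\mathbb R^{\mathcal S\times\mathcal A}$, whether or not it is a policy, define

$$
\mathbf P_{x,\gamma}(s,s')=\sum_a x(s,a)\,\mathrm P(s,a,s')\,\gamma(s,a,s'),\qquad
\mathbf r_x(s)=\sum_{a,s'}x(s,a)\,\mathrm P(s,a,s')\,r(s,a,s').
$$

The emphatic weighting $m$ of $\pi$ is given by

$$
\mathbf m^\top=\mathbf i^\top(\mathbf I-\mathbf P_{\pi,\gamma})^{-1}.
\tag{3}
$$

The theorem presupposes this inverse. We require it only at the policy where the gradient is taken. It then exists at all nearby tables, since the determinant is continuous.

This condition also ensures that the returns exist and that $m\ge0$, as the formulation takes for granted. Write $\mathbf P=\mathbf P_{\pi,\gamma}$. This matrix is nonnegative and $\mathbf P\mathbf 1\le\mathbf 1$, so

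$$
0\le n\mathbf P^n\mathbf 1\le\sum_{k<n}\mathbf P^k\mathbf 1=(\mathbf I-\mathbf P)^{-1}(\mathbf 1-\mathbf P^n\mathbf 1).
$$

The right side is bounded in $n$. Hence $\|\mathbf P^n\|_\infty\to0$, and $\sum_{k\ge 0}\mathbf P^k$ converges to $(\mathbf I-\mathbf P)^{-1}$.

## 3 Off-Policy Policy Gradient Theorem using Compensating Rewards

Suppose that every visit to a state $s$ pays an extra reward $b(s)$. By (3), one unit of this bonus adds $m(s)$ to the objective. We show that, to first order, one unit of weight on action $a$ is worth $q_\pi(s,a)$ units of bonus.

**Theorem 1 (Off-policy Policy Gradient Theorem; Imani et al., 2018).** *Let $\pi=\pi_\theta$, with $\mathbf I-\mathbf P_{\pi,\gamma}$ invertible. Then $J_\mu$ is differentiable at $\theta$, and*

$$
\frac{\partial J_\mu(\theta)}{\partial\theta}=\sum_s m(s)\sum_a\frac{\partial\pi(s,a;\theta)}{\partial\theta}\,q_\pi(s,a).
$$

*Proof.* For a table $x$ near $\pi$ and a bonus $b\in\mathbb R^{\mathcal S}$, the Bellman equation

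$$
v(s)=b(s)+\sum_a x(s,a)\sum_{s'}\mathrm P(s,a,s')\big[r(s,a,s')+\gamma(s,a,s')\,v(s')\big],\qquad s\in\mathcal S,
\tag{4}
$$

has a unique solution $v$. Its objective

$$
J(x,b)=\mathbf i^\top v=\mathbf i^\top(\mathbf I-\mathbf P_{x,\gamma})^{-1}(\mathbf r_x+b)
$$

is a rational function with nonzero denominator, and so is differentiable. At $(\pi,0)$ we have $v=v_\pi$ by (1), and $\partial J/\partial b(s)=m(s)$ by (3).

Fix a pair $(s,a)$. Starting from $(\pi,0)$, raise $x(s,a)$ by $t$ and lower $b(s)$ by $t\,q_\pi(s,a)$. At $v=v_\pi$, the right side of (4) changes by $t\,q_\pi(s,a)-t\,q_\pi(s,a)=0$ in state $s$, and is untouched in the other states. So $v_\pi$ remains the solution, and $J$ is constant for small $|t|$. Differentiating at $t=0$ gives

$$
\frac{\partial J}{\partial x(s,a)}=q_\pi(s,a)\,\frac{\partial J}{\partial b(s)}=m(s)\,q_\pi(s,a).
\tag{5}
$$

Since $J_\mu(\theta)=J(\pi_\theta,0)$, the chain rule gives the theorem. $\square$

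The perturbed table need not be a policy, because (4) is used only as a linear system. Actions of probability zero and transitions with $\gamma=1$ therefore need no separate treatment.

The same compensation applies to a deterministic policy $\pi(\cdot\,;\theta):\mathcal S\to\mathcal A$ on continuous spaces. Here sums over states become integrals, and $v_\pi(s)=q_\pi(s,\pi(s;\theta))$.

**Theorem 2 (Deterministic Off-policy Policy Gradient Theorem; Imani et al., 2018).** *Under the assumptions in Appendix A.1,*

$$
\frac{\partial J_\mu(\theta)}{\partial\theta}=\int_{\mathcal S}m(s)\,\frac{\partial\pi(s;\theta)}{\partial\theta}\left.\frac{\partial q_\pi(s,a)}{\partial a}\right|_{a=\pi(s;\theta)}\mathrm ds,
$$

*where $m$ is the integrable solution of*

$$
m(s')=d_\mu(s')i(s')+\int_{\mathcal S}\mathrm P(s,\pi(s;\theta),s')\,\gamma(s,\pi(s;\theta),s')\,m(s)\,\mathrm ds.
\tag{6}
$$

We prove this in Appendix A.

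## 4 Comparison with Previous Proofs

### 4.1 The Steps That Are Removed

Each earlier route establishes an intermediate result before it reaches the gradient formula.

| Route | Intermediate result | Remaining step |
|---|---|---|
| Gradient recursion [Sutton et al., 2000; Imani et al., 2018] | A Bellman equation for $\partial v_\pi/\partial\theta$, from the product rule and an expansion of $\partial q_\pi/\partial\theta$ | Solve it, unroll it, or sum it against $m$ |
| Performance difference [Kakade and Langford, 2002; Tomczak et al., 2019] | A formula for $v_{\pi'}-v_\pi$, by telescoping, or by inserting a cross term and solving a recursion [Xiao, 2022, Lemma 1] | Take a limit in which $m$ or $q$ moves with $\pi'$ |
| Matrix calculus | The derivative of $(\mathbf I-\mathbf P_{\pi,\gamma})^{-1}$ | Apply the product rule and regroup terms into $q_\pi$ |
| Duality [Nachum and Dai, 2020, Section 5.1] | A saddle-point representation of the objective | Apply Danskin's theorem |
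| Likelihood ratio [Williams, 1992] | The derivative of the trajectory distribution | Exchange limits, discard past rewards, and regroup by state |

The first three routes are the shortest, and each computes the response of the value function to the policy. Our proof changes the policy only along a line on which the value function is constant. It therefore needs no product rule, no second recursion and no formula for the derivative of an inverse. Instead of deriving and solving a new equation, it checks that a known solution still works.

The cost is one auxiliary variable, the bonus, which enters linearly. The only outside facts used are Cramer's rule and the chain rule. These also prove that the gradient exists, which the original argument leaves implicit.

### 4.2 The Relation to Earlier Ideas

The contribution is the argument, and none of the formulas is new. Equation (5) is the familiar gradient for directly parameterized policies; see Xiao [2022, Equation 18] for a constant discount. The reading of $m$ as the price of reward is standard in the linear programming view of MDPs [Puterman, 1994]. Changing rewards so that their effect on values is known in advance is also the idea behind reward shaping [Ng et al., 1999].

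The closest result is the performance difference identity. Let $x_t$ be the perturbed table in our proof, and let $m_t$ be its weighting (3). Expanding the constancy of $J$ by linearity in $b$ gives

$$
J(x_t,0)-J(\pi,0)=t\,m_t(s)\,q_\pi(s,a),
$$

which is that identity for a change in one entry. The two arguments thus rest on the same fact. In compensated form it can be read directly from the Bellman equation, and the moving weight $m_t$ is never needed. We are not aware of an earlier proof in this form, although an argument this elementary may be folklore.

For Theorem 1, the earlier proofs were already short, and the saving is the one derivation at their centre. For Theorem 2, the saving over the original proof is larger, because the term-by-term differentiation of $\mathrm P$, $r$, $\gamma$ and $v_\pi$ disappears.

## 5 Conclusions and Future Work

We proved the off-policy policy gradient theorem by offsetting a change of policy with a change of reward. The proof explains both factors in the gradient: $q_\pi(s,a)$ converts action weight into reward, and $m(s)$ converts reward into objective. It also locates the error in semi-gradient methods. Using $\mathbf i(s)$ in place of $m(s)$ counts the bonus at the start of an excursion and misses it on every later visit. A natural next step is to apply compensation to nonlinear Bellman equations, such as risk-sensitive ones, since the cancellation does not rely on linearity in $v$.

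## References

X.-R. Cao. Stochastic learning and optimization: A sensitivity-based approach. *Annual Reviews in Control*, 33:11–24, 2009.

T. Degris, M. White, and R. S. Sutton. Off-policy actor-critic. *ICML*, 2012.

E. Graves, E. Imani, R. Kumaraswamy, and M. White. Off-policy actor-critic with emphatic weightings. *JMLR*, 24, 2023. arXiv:2111.08172.

E. Imani, E. Graves, and M. White. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018. arXiv:1811.09013.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

P. Marbach and J. N. Tsitsiklis. Simulation-based optimization of Markov reward processes. *IEEE Transactions on Automatic Control*, 46, 2001.

O. Nachum and B. Dai. Reinforcement learning via Fenchel-Rockafellar duality. arXiv:2001.01866, 2020.

O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, and D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074, 2019.

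A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

R. Roy. La distribution du revenu entre les divers biens. *Econometrica*, 15, 1947.

D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.

R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *Advances in Neural Information Processing Systems 12*, 2000.

M. B. Tomczak, D. Kim, P. Vrancx, and K.-E. Kim. Policy optimization through approximate importance sampling. arXiv:1910.03857, 2019.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

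L. Xiao. On the convergence rates of policy gradient methods. arXiv:2201.07443, 2022.

## A Proof of the Theorem for Deterministic Policies

### A.1 Assumptions

Let $\theta_0$ be the parameter at which the gradient is taken, and let $C(\mathcal S)$ be the space of continuous functions with the supremum norm. Now $\mathrm P$ is a transition density, and the weighting $\mathbf i=d_\mu i$ in the objective is integrable. Define

$$
(\mathbf P_\theta f)(s)=\int_{\mathcal S}(\mathrm P\gamma)(s,\pi(s;\theta),s')\,f(s')\,\mathrm ds',\qquad
\mathbf r_\theta(s)=\int_{\mathcal S}(\mathrm Pr)(s,\pi(s;\theta),s')\,\mathrm ds',
$$

where $\mathrm P\gamma$ and $\mathrm Pr$ are pointwise products. We use the three assumptions of Imani et al. [2018], without needing derivatives in the states.

**Assumption 1.** The functions $\mathrm P$, $r$, $\gamma$ and their derivatives in $a$ are jointly continuous, as are $\pi$ and its derivative in $\theta$.

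**Assumption 2.** The state space is a compact subset of a Euclidean space.

**Assumption 3.** The operator $\mathbf I-\mathbf P_{\theta_0}$ has a bounded inverse on $C(\mathcal S)$.

The original form of Assumption 3 asks for an inverse kernel, and implies the form above. Indeed, an inverse kernel makes $\mathbf I-\mathbf P_{\theta_0}$ injective. The operator $\mathbf P_{\theta_0}$ is compact because its kernel is continuous on a compact set. By the Fredholm alternative, an injective operator $\mathbf I-\mathbf K$ on a Banach space, with $\mathbf K$ compact, has a bounded inverse.

These assumptions supply the differentiability that Cramer's rule gave in the finite case. The two kernels above and their $\theta$-derivatives are uniformly continuous for $(s,s')\in\mathcal S^2$ and $\theta$ in a closed ball around $\theta_0$. By the mean value theorem, $\theta\mapsto\mathbf P_\theta$ and $\theta\mapsto\mathbf r_\theta$ are therefore differentiable in the operator and supremum norms. The invertible operators form an open set on which inversion is differentiable, so $(\mathbf I-\mathbf P_\theta)^{-1}$ exists and is differentiable near $\theta_0$.

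The series argument of Section 2 applies unchanged, and gives $v_{\pi_\theta}=(\mathbf I-\mathbf P_\theta)^{-1}\mathbf r_\theta\in C(\mathcal S)$. Differentiation under the integral then shows that $q_{\pi_\theta}(s,a)$ is continuously differentiable in $a$.

### A.2 Proof of Theorem 2

*Proof.* Write $\pi=\pi_{\theta_0}$. For $\theta$ near $\theta_0$ and $b\in C(\mathcal S)$, let $v$ be the unique continuous solution of

$$
v=b+\mathbf r_\theta+\mathbf P_\theta v,
\tag{7}
$$

and put $J(\theta,b)=\int\mathbf i\,v$. By Appendix A.1, $J$ is differentiable and $J(\theta,0)=J_\mu(\theta)$.

At $\theta_0$, a bonus $b$ adds $\int\mathbf i\,f$ to $J$, where $f=(\mathbf I-\mathbf P_{\theta_0})^{-1}b$. Multiply (6) by $f(s')$ and integrate. Fubini's theorem applies because $m$ is integrable and the other factors are bounded, so

$$
\int\mathbf i\,f=\int m\,(f-\mathbf P_{\theta_0}f)=\int m\,b.
$$

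The derivative of $J$ in the bonus at $(\theta_0,0)$ is therefore $b\mapsto\int m\,b$.

Now compensate the change from $\theta_0$ to $\theta$ with the bonus

$$
b_\theta=v_\pi-\mathbf r_\theta-\mathbf P_\theta v_\pi,\qquad\text{that is,}\qquad b_\theta(s)=v_\pi(s)-q_\pi(s,\pi(s;\theta)).
$$

It is differentiable in $\theta$ as an element of $C(\mathcal S)$, and it vanishes at $\theta_0$. By construction, $v_\pi$ solves (7) for $(\theta,b_\theta)$, so $J(\theta,b_\theta)$ is constant. The chain rule at $\theta=\theta_0$ gives

$$
\frac{\partial J_\mu(\theta)}{\partial\theta}
=-\int_{\mathcal S}m(s)\,\frac{\partial b_\theta(s)}{\partial\theta}\,\mathrm ds
=\int_{\mathcal S}m(s)\,\frac{\partial\pi(s;\theta)}{\partial\theta}\left.\frac{\partial q_\pi(s,a)}{\partial a}\right|_{a=\pi(s;\theta)}\mathrm ds.\qquad\square
$$
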